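# Linear Regression with Many Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares (OLS) can be inconsistent when the number of weakly exogenous regressors is proportional to the sample size. In applications, most such regressors are lags of a few series. I show that if every series enters with the same number of lags, OLS estimates of autoregressive, distributed lag and local projection coefficients are $\sqrt T$-consistent, correctly centered and asymptotically Gaussian whenever the ratio of regressors to observations stays below one. The shocks need not be Gaussian. The classical limit holds as soon as this ratio tends to zero, and a white noise simulation gives valid confidence intervals over the whole range. With unequal lag lengths, OLS can be inconsistent even for the effect of a randomly assigned treatment. Adding irrelevant lags of the treatment removes that bias.

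## 1 Introduction

Time series regressions usually become large through lags. A monthly system with seven series and twelve lags has 85 regressors per equation, and thirty years of data supply 360 observations. These regressors are only weakly exogenous, because today's error enters tomorrow's lags.

Mikusheva and Sølvsten (2023) show that this combination is dangerous. When the number $K$ of weakly exogenous regressors is proportional to the sample size $T$, OLS can be inconsistent. They express the bias through the subdiagonal sums of the residual projection matrix and construct a correction. Their theory covers feedback that lasts a fixed number of periods or dies out quickly. In a regression on $p$ lags, however, a shock remains among the regressors at full strength for $p$ periods. The classical theory of long autoregressions does not apply either, since it needs $p$ to be much smaller than $T$.

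This paper analyzes regressions with proportionally many lags. The main result is that OLS needs no bias correction when a fixed number of series enter with a common lag length. For any $K\le(1-c)T$, the coefficients of interest are $\sqrt T$-consistent and asymptotically Gaussian around their true values. This covers vector autoregressions (VARs), autoregressive distributed lag regressions and the local projections of Jordà (2005). The lags affect the asymptotic variance through a matrix that depends only on the dimensions of the regression. That matrix can be simulated, and it tends to the identity when $K/T\to0$.

The common lag length cannot be dropped. Regress an outcome on an i.i.d. randomized treatment, controlling for proportionally many lags of the outcome alone. I show that OLS can then be inconsistent, although the subdiagonal diagnostic of Mikusheva and Sølvsten tends to zero. Including as many lags of the treatment, all with zero coefficients, doubles $K$ and restores $\sqrt T$-consistency.

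Both findings have one cause. Partialling out many lags shrinks the sample second moments of the shocks. With a common lag length they all shrink by the same factor, which cancels from OLS. With unequal lag lengths the factors can differ.

The paper connects to three literatures. The first concerns long autoregressions. Berk (1974) and Lewis and Reinsel (1985) prove asymptotic normality when $p^3/T\to0$. Gonçalves and Kilian (2007) and Gupta and Seo (2023) allow richer innovations under similar growth conditions, and Hannan and Kavalieris (1986) reach orders near $(T/\log T)^{1/2}$. I know of no published limit theorem for these OLS coefficients that allows $p$ beyond order $\sqrt T$, although the existing results need fewer moments and weaker decay than mine. For fixed $p$, Shaman and Stine (1988) compute the bias of order $1/T$.

The second literature studies proportionally many regressors without feedback. Examples are Cattaneo, Jansson and Newey (2018) for cross-sections and Lahiry and Tieplova (2026) for strictly exogenous autoregressive designs. The third studies random Toeplitz matrices. Onatski and Kargin (2024) prove that the smallest eigenvalue of the normalized lag design matrix tends to zero whenever $p/T$ has a positive limit, even for Gaussian white noise. An argument that relies on a well-conditioned design is therefore unavailable.

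The proofs borrow several tools. The near-Toeplitz structure of least squares was exploited by Friedlander et al. (1979), and the matrix Christoffel–Darboux formula appears in Delsarte, Genin and Kamp (1978). I combine the hole-filling argument of Widman (1971) with concentration inequalities, in the spirit of stochastic homogenization (Gloria and Otto, 2011). Normality comes from Chatterjee (2009). Non-Gaussian shocks are handled by a Lindeberg argument with a cutoff, as in Tao and Vu (2011), using the smooth maximum of Chernozhukov, Chetverikov and Kato (2013).

Section 2 gives the limit theory for a common lag length. Section 3 treats unequal lag lengths and Section 4 treats inference. Appendix A contains the proofs.

**Notation.** $|\cdot|$ is the Euclidean or Frobenius norm, and ${}^*$ is the conjugate transpose. The positive constants $c$ and $C$ do not depend on $T$ and may change between lines.

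## 2 Consistency of OLS

### 2.1 Model and assumptions

Let $z_t$ be an $n$-vector of observed series. Consider the OLS regression of $y_t$ on regressors of interest $x_t$ and controls
$$w_t=(1,z_{t-1}',\dots,z_{t-p}')',\qquad t=1,\dots,T.$$
Let $\hat\beta$ be the coefficient on $x_t$, $K$ the total number of regressors, and $M$ the $T\times T$ projection off the controls. The integers $n\ge1$ and $H\ge0$ are fixed.

**Assumption 1.**

(i) $z_t=\mu+\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$, where the $n\times n$ function $\Psi(\zeta)=\sum_j\Psi_j\zeta^j$ is analytic and invertible on a neighborhood of the closed unit disc.

(ii) The scalar shocks $\varepsilon_{it}$ are independent across $i$ and $t$. They have mean zero, unit variance and uniformly bounded moments of every order.

(iii) $x_t$ and $y_t$ are fixed affine functions of $Z_t=(z_t',\dots,z_{t+H}')'$. With $\eta_t=(\varepsilon_t',\dots,\varepsilon_{t+H}')'$ and $\mathbb E_{t-1}$ denoting expectation given past shocks,
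$$x_t-\mathbb E_{t-1}x_t=B\eta_t,\qquad y_t-\mathbb E_{t-1}y_t=\beta'B\eta_t+u_t,\qquad u_t=b'\eta_t .$$
Here $B$ has full row rank and $b\ne0$. Every coordinate of $\eta_t$ that enters $u_t$ comes after every coordinate that enters $B\eta_t$.

(iv) $p/\log T\to\infty$ and $np\le(1-c)T$.

Part (i) covers every stable and invertible VARMA process. Part (iii) is weak exogeneity: $u_t$ is independent of present and past regressors but may affect future ones. It includes the following regressions.

- **VARs.** Let $y_t$ be an entry of $z_{t+H}$ and $x_t=(z_t',\dots,z_{t+H-1}')'$. Then $\hat\beta$ contains the coefficients on the first $H$ lags of a VAR with $p+H$ lags.
- **Autoregressive distributed lags.** Let $H=0$, let $x_t$ be the leading entries of $z_t$, and let $y_t$ be a later entry. Take $\Psi_0$ lower triangular, which is without loss when the shocks are Gaussian.
- **Local projections.** Let $y_t$ be an entry of $z_{t+H}$ with $H\ge1$. Let $x_t$ be $z_t$, or its leading entries if $\Psi_0$ is lower triangular.

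The upper bound in part (iv) is essentially the condition for OLS to be defined. The assumption excludes unit roots, conditional heteroskedasticity and a growing number of series.

### 2.2 Parameter estimator

Stack the $\eta_t'$ into a matrix $\eta$. By the Frisch–Waugh–Lovell theorem, the behavior of $\hat\beta$ is governed by
$$\hat G=\eta'M\eta/T,$$
which has $n\times n$ blocks $\hat G_{ss'}$ for $0\le s,s'\le H$.

Two symmetries suggest the limit of $\hat G$. Suppose $z_t$ is complex Gaussian white noise and omit the intercept. Multiplying $z_t$ by $e^{i\omega t}$ preserves its law and multiplies each lag by a phase. It therefore multiplies $\hat G_{ss'}$ by $e^{i\omega(s-s')}$, so the off-diagonal blocks have mean zero for every $p$. Rotating the $n$ series also preserves the span of the controls, provided they have a common lag length. Hence the diagonal blocks have means proportional to $I_n$.

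Real data lack the first symmetry, and the nearly singular design could make $\hat G$ volatile. The first theorem shows that neither problem affects the conclusion.

**Theorem 1 (Partialling out many lags).** *Suppose Assumption 1(i), (ii) and (iv) hold. There are numbers $\sigma_T^2\in[c,C]$ and matrices $cI\le\Omega_T\le CI$, depending only on $(n,p,T,H)$, with the following properties.*

*(i) $\hat G=\sigma_T^2I+O_p(T^{-2/5})$.*

*(ii) $\hat G_{ss'}=\hat G_{s-s',0}+o_p(T^{-1/2})$ for $s\ge s'$.*

*(iii) Let $\hat\gamma$ collect the entries of the first block column of $\hat G/\sigma_T^2$ that lie strictly below the main diagonal. Then $\Omega_T^{-1/2}\sqrt T\hat\gamma\Rightarrow N(0,I)$.*

Let $\Gamma(\gamma)$ be the symmetric block Toeplitz matrix with zero diagonal that has $\gamma$ in the positions just described. Define the matrix $\Lambda$ by
$$\Lambda\gamma=(BB')^{-1}B\,\Gamma(\gamma)\,b .$$
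With few lags, $\hat\gamma$ is asymptotically a vector of sample covariances of the shocks, and the classical asymptotic variance of OLS is $\Lambda\Lambda'$.

**Theorem 2 (Gaussianity of OLS).** *Suppose Assumption 1 holds. Then $\Lambda$ has full row rank and*
$$(\Lambda\Omega_T\Lambda')^{-1/2}\sqrt T(\hat\beta-\beta)\Rightarrow N(0,I).$$

The eigenvalues of $\Omega_T$ are bounded above and below, so the rate is exactly $\sqrt T$. The limit is centered at $\beta$ even if the regressors use up 99 percent of the degrees of freedom.

### 2.3 Variance estimator

The factor $\sigma_T^2$ cancels from $\hat\beta$ but not from the residual variance. Let $\hat\sigma^2$ be the residual sum of squares divided by $T-K$, and define
$$\lambda_T=\frac{\sigma_T^2}{1-np/T}.$$

**Theorem 3 (Inconsistency of the residual variance).** *Under Assumption 1, $\hat\sigma^2=\lambda_T\operatorname{Var}(u_t)+o_p(1)$. There are $\tau_0>0$ and $C$, depending only on $n$, such that if $p/T\to\tau\in(0,\tau_0]$, then*
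$$\limsup_{T\to\infty}\,\bigl|\lambda_T-1-\tau^2/2\bigr|\le C\tau^{9/4}<\tau^2/2 .$$

A series thus fits its own lags less well than it would fit equally many independent regressors. The resulting bias is upward, whereas the bias from one-period feedback in Mikusheva and Sølvsten (2023) is downward. For $n=1$ the expansion agrees with the simulation-based formulas of Broersen and Wensink (1993).

## 3 Inconsistency with unequal lag lengths

Let $x_t$ be a randomized treatment without dynamic effects:
$$y_t=\beta x_t+u_t,\qquad x_t\sim N(0,1),\quad u_t\sim N(0,1-\beta^2),\qquad 0<|\beta|<1,$$
where all $x_t$ and $u_t$ are independent. Let $\tilde\beta$ be the coefficient on $x_t$ in the regression of $y_t$ on $x_t$, a constant and $y_{t-1},\dots,y_{t-p}$. This regression is correctly specified and weakly exogenous.

Let $\tilde M$ be its residual projection, and let $D$ be the $T\times T$ matrix with ones on the first subdiagonal and zeros elsewhere. Mikusheva and Sølvsten propose $\operatorname{tr}(D'\tilde M)/T$ as a measure of potential bias.

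**Theorem 4 (Unequal lag lengths).** *Let $\lambda_T$ and $\tau_0$ be as in Theorem 3 with $n=1$, and suppose $p/T\to\tau\in(0,\tau_0]$. Then*
$$\tilde\beta-\beta=\frac{\beta(1-\beta^2)(\lambda_T-1)}{1+\beta^2(\lambda_T-1)}+o_p(1),$$
*so $\tilde\beta$ is inconsistent. Nevertheless, $\operatorname{tr}(D'\tilde M)=O_p(T^\delta)$ for every $\delta>0$. If $x_{t-1},\dots,x_{t-p}$ are added to the regression, the coefficient on $x_t$ is $\sqrt T$-consistent and asymptotically Gaussian around $\beta$.*

The bias is about $\beta(1-\beta^2)\tau^2/2$. To see where it comes from, split $x_t$ into $\beta y_t$ and a part independent of the whole $y$ series. Partialling out lags of $y$ multiplies the variance of the first part by $\sigma_T^2$ and that of the second by $1-\tau$. These factors differ by Theorem 3. I prove that they differ only for small $\tau$, which is enough to show that Theorem 2 needs a common lag length.

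## 4 Inference

### 4.1 Inference when $K/T\to0$

**Theorem 5.** *Suppose Assumption 1 holds and $K/T\to0$. Then $\sigma_T^2\to1$, $\Omega_T\to I$ and*
$$\sqrt T(\hat\beta-\beta)\Rightarrow N(0,\Lambda\Lambda').$$
*If $u_t$ involves shocks from a single date, as in the VAR and distributed lag examples, the textbook $t$-statistics for $\beta$ are asymptotically standard normal.*

No rate is imposed on $K/T$. For the models in Assumption 1, the condition $p/T\to0$ replaces $p^3/T\to0$.

### 4.2 Inference with proportionally many lags

I have no closed form for $\Omega_T$ when $K/T$ stays away from zero, but inference does not require one. For a second moment matrix $S$ of $Z_t$, let $\beta(S)$ be the implied coefficient of $y_t$ on $x_t$. Thus $\hat\beta=\beta(Z'MZ/T)$.

1. Compute the lower triangular Cholesky factor $\hat C$ of $Z'MZ/T$.
2. Simulate standard Gaussian white noise $z_t=\varepsilon_t$, and compute its matrix $\hat G$ with the same $(n,p,T,H)$. Call the result $G^\circ$.
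3. Set $\beta^\circ=\beta(\hat CG^\circ\hat C')$.

For a fixed vector $v\neq0$, let $\hat q_a$ be the $a$-quantile of $v'(\beta^\circ-\hat\beta)$ given the data.

**Theorem 6.** *Under Assumption 1, the coverage probability of $[v'\hat\beta-\hat q_{1-a/2},\ v'\hat\beta-\hat q_{a/2}]$ for $v'\beta$ tends to $1-a$ for every $a\in(0,1)$.*

The draws $G^\circ$ do not depend on the data, so they can be reused for any regression with the same dimensions.

## Appendix A Proofs

Lemma 1 bounds a filter at each frequency by its output at nearby frequencies. Lemmas 2 and 3 use this to show that the fitted filters have bounded moments at every frequency. Lemma 4 deduces the limit theory for Gaussian shocks, and Lemma 5 removes Gaussianity. Throughout, $T$ is large.

**Notation.** Set
$$m=\min\{\lfloor p/2\rfloor,\lfloor\log^2T\rfloor\},\qquad q=p-m,\qquad N=T+p+2m,\qquad d=n+1 .$$
Then $m/\log T\to\infty$ and $d(q+4m)\le(1-c)N$. Frequencies $k,l$ lie in $\mathbb Z_N$. Write $\zeta_l=e^{2\pi il/N}$, let $|l|$ be the circular distance to zero, and put $\langle l\rangle=1+|l|$. The operator $\operatorname{av}$ is $N^{-1}\sum_l$.

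I write $X\lesssim Y$ if $|X|\le CY$. I write $X\prec Y$ if $|X|\le\mathcal CY$ for a random $\mathcal C$, each of whose moments is bounded uniformly in $T$ and in all indices. By the Hölder and Minkowski inequalities, $\prec$ is preserved under products and under sums with non-random weights. A maximum of polynomially many terms costs a factor $N^\delta$, where $\delta>0$ is arbitrarily small.

**The regression on a circle.** Identify the dates $1-p-m,\dots,T+m$ with $\mathbb Z_N$, and let $\xi_t=(\varepsilon_t',\sqrt N\,1\{t=T\})'$. Lags $1,\dots,q+3m$ of the last coordinate are dummies for all dates outside $1,\dots,T$. Define
$$a_l=N^{-1/2}\sum_t\xi_t\zeta_l^{t-T}=(g_l',1)'\quad(l\ne0),\qquad a_0=0,\qquad W_l=a_la_l^*+N^{-10}I_d .$$
A *polynomial* is a Laurent polynomial $f$ with coefficients in $\mathbb C^{1\times d}$. Matrix polynomials are treated row by row. Put $f_l=f(\zeta_l)$ and
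$$\|f\|_l^2=f_lW_lf_l^*,\qquad (f,\tilde f)=\operatorname{av}f_lW_l\tilde f_l^*,\qquad \|f\|^2=(f,f).$$
Apart from the ridge term $N^{-10}I_d$, this inner product is the sample covariance on the circle of the two series obtained by applying the filters $f$ and $\tilde f$ to $\xi_t$. The ridge makes all projections smooth in the $g_l$, with polynomially bounded derivatives. It is removed in the proof of Theorem 1.

Let $V$ be the space of polynomials with exponents $1,\dots,q$. For
$$j,j'\in\mathcal J=\{-H,\dots,0\}\cup\{q+1,\dots,q+3m\},$$
let $R_j$ be the residual from projecting $\zeta^jI_d$ on $V$, and let $F_{jj'}=(R_j,R_{j'})$. Let $\Phi$ stack $R_0$ and $R_{q+1}$.

Let $\mathcal K(\omega,\zeta)$ be the reproducing kernel of $V$, so that $(f,v^*\mathcal K(\omega,\cdot))=f(\omega)v$ for $f\in V$. Put $\mathcal K_{lk}=\mathcal K(\zeta_l,\zeta_k)/N$. Multiplication by $\zeta$ maps $V\oplus\operatorname{span}R_0$ isometrically onto $V\oplus\operatorname{span}R_{q+1}$. Comparing the kernels of these two spaces gives the Christoffel–Darboux formula
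$$(1-\bar\omega\zeta)\mathcal K(\omega,\zeta)=\bar\omega\zeta\,R_0(\omega)^*F_{00}^{-1}R_0(\zeta)-R_{q+1}(\omega)^*F_{q+1,q+1}^{-1}R_{q+1}(\zeta).\tag{1}$$
If $W_l$ changes to $W_l+\Delta_l$ and tildes mark the new quantities, the normal equations give
$$\begin{aligned}
\tilde R_j(\zeta_k)-R_j(\zeta_k)&=-\sum_lR_j(\zeta_l)\Delta_l\tilde{\mathcal K}_{lk},\\
\tilde{\mathcal K}_{k'k}-\mathcal K_{k'k}&=-\sum_l\mathcal K_{k'l}\Delta_l\tilde{\mathcal K}_{lk},\\
\tilde F_{jj'}-F_{jj'}&=\operatorname{av}R_j(\zeta_l)\Delta_l\tilde R_{j'}(\zeta_l)^* .
\end{aligned}\tag{2}$$
For infinitesimal $\Delta_l$ these are differentiation rules.

**Auxiliary laws.** The *Gaussian law* is the law of $(a_l)$ when the shocks are Gaussian. Under it, $g_{-l}=\bar g_l$, and the $g_l$ with $0<l<N/2$ are i.i.d. standard complex Gaussian.

Let $\mathcal X$ be the set of frequencies within $\log^2N$ of $0$ or $N/2$. For $\rho\in[0,1]$, define the law $P_\rho$ as follows. For every $l$, including zero, $a_l=(g_l',1)'$ with $g_l$ standard complex Gaussian. The $g_l$ are independent, except that $\mathbb E g_lg_{-l}'=\rho I_n$ for $l\notin\mathcal X$. Thus the $a_l$ are i.i.d. under $P_0$, while $P_1$ can be coupled with the Gaussian law so that the two agree outside $\mathcal X$.

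Let $\partial_l$ denote a derivative in a real coordinate of $g_l$. I use three standard facts.

- **(G1)** For a locally Lipschitz function $X$ of a standard Gaussian vector and $s\ge1$, $\mathbb E|X-\mathbb EX|^s\le C_s\mathbb E|\nabla X|^s$ (Pisier, 1986).
- **(G2)** By Gaussian integration by parts, $|\frac{d}{d\rho}\mathbb E_\rho X|\lesssim\sum_{l\notin\mathcal X}\mathbb E_\rho|\partial_l\partial_{-l}X|$, with a sum over coordinates understood.
- **(G3)** Let $X$ be a real $C^2$ function of a standard Gaussian vector with finite fourth moment. Its total variation distance from the normal law with the same mean and variance is at most $2\sqrt5\,(\mathbb E|\nabla X|^4\,\mathbb E\|\nabla^2X\|_{\rm op}^4)^{1/4}/\operatorname{Var}X$ (Chatterjee, 2009, Theorem 2.2).

The covariance operator of $(g_l)$ is bounded under $P_\rho$. Hence (G1) and (G3) hold, up to constants, with derivatives taken in the $g_l$.

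**Local averages.** For $1\le r\le N$ and $\omega=e^{-r/N}\zeta_k$, define
$$[v]_{k,r}=\operatorname{av}\,\mathsf P_\omega(\zeta_l)v_l,\qquad \mathsf P_\omega(\zeta)=\frac{1-|\omega|^2}{|\zeta-\omega|^2}.$$
The weight on $v_l$ is comparable to $r/(r+|l-k|)^2$. Convolving these weights with $\langle\cdot\rangle^{-2}$ changes them by at most a constant factor. Also, $[v]_{k,r'}\lesssim(r/r')[v]_{k,r}$ when $v\ge0$ and $r'\le r$.

### A.1 Auxiliary lemmas

**Lemma 1.** *Under each $P_\rho$ there are random variables $h_k\ge1+|a_k|$ with $h_k\prec1$ and the following properties. Every polynomial $f$ with at most $q+4m$ consecutive exponents satisfies*
$$|f_k|\le h_k\max_l\,\langle k-l\rangle^{-2}\|f\|_l\quad\text{for all }k.\tag{3}$$
*For some constant $C_0$ and every $A$,*
$$\Pr\Bigl(\sup_{r'\ge r}\,[h^4]_{k,r'}>C_0\Bigr)\le C_Ar^{-A}.\tag{4}$$
*Under the Gaussian law, (3) holds with $h_k\prec1$ for all such $f$ with real coefficients.*

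*Proof.* Call $f$ *tempered at $k$* if $|f_l|\le\langle l-k\rangle^4|f_k|$ for all $l$. Let $\mathcal A_{k,L}$ be the event that every $f$ tempered at $k$ satisfies
$$|f_k|\le e^L\max_{|l-k|\le C_1L}\|f\|_l .$$
Steps 1–3 show that, for suitable constants $C_1$ and $L_0$,
$$\Pr(\mathcal A_{k,L}^c)\le e^{-cL^2}\quad\text{for all integers }L\ge L_0.\tag{5}$$
Because of the ridge, the event is certain when $L\ge5\log N$, so assume $L<5\log N$. Under $P_\rho$, let $\mathcal I=\{l:|l-k|\le C_1L\}$ and $\nu=2$. The $a_l$ with $l\in\mathcal I$ are independent by the definition of $\mathcal X$. Under the Gaussian law, add the reflection of this window to $\mathcal I$, set $\nu=1$, and use real polynomials throughout.

*Step 1: localization.* Suppose $f$ violates the inequality. Scale it so that $|f_k|=e^L$, and hence $\|f\|_l<1$ on $\mathcal I$. For a small constant $\epsilon$, let
$$\chi(\zeta)=\Bigl|s^{-1}\sum_{j=0}^{s-1}\zeta^j\Bigr|^{2L},\qquad s=\lfloor\epsilon N/L\rfloor.$$
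On the circle, $\chi$ is a Laurent polynomial of degree at most $\epsilon N$. It satisfies $\chi(1)=1$ and $0\le\chi(\zeta_l)\le\min\{1,(L/(\epsilon|l|))^{2L}\}$.

Let $\psi=\chi(\zeta/\zeta_k)f$ if $\nu=2$, and $\psi=\{\chi(\zeta/\zeta_k)+\chi(\zeta\zeta_k)\}f$ if $\nu=1$. With $C_1=3/\epsilon$ and $L_0$ large,
$$|\psi_k|\ge e^L,\qquad\sum_{l\notin\mathcal I}|\psi_l|\le1,\qquad|\psi_l|\le e^{2L}\ \text{ and }\ |\psi_la_l|\le2\ \text{ for }l\in\mathcal I .$$
After multiplication by a power of $\zeta$, $\psi$ lies in a fixed space $\mathcal P$ of polynomials with $P$ consecutive exponents, where $dP\le(1-c)N$. Define its *profile* by $\pi_l=\lceil\log_+|\psi_l|\rceil$, and let $U=\sum_l\pi_l$. There are $e^{O(L\log L)}$ possible profiles.

*Step 2: $U\ge cL^2$.* Turán's first main theorem (Montgomery, 1994, Chapter 5) states that if $|\omega_i|\ge1$ and $J_0\ge0$ is an integer, then
$$\max_{J_0<j\le J_0+J}\Bigl|\sum_{i=1}^Jc_i\omega_i^j\Bigr|\ge\Bigl(\frac{J}{2e(J_0+J)}\Bigr)^J\Bigl|\sum_{i=1}^Jc_i\Bigr|.$$
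Let $J$ be the number of $l$ with $|\psi_l|>e^{L/2}$, and let $S(j)$ be the sum of $\psi_l\zeta_l^{-j}$ over these $l$. The sum over all $l$ vanishes on an interval of $N-P\ge N/2$ values of $j$. On that interval, $S(j)\lesssim Le^{L/2}$.

A progression with step $\lfloor N/(4J)\rfloor$, started anywhere, has $J$ consecutive terms in this interval (modulo $N$) among its first $CJ$ terms. Turán's theorem, applied to each coordinate, gives $|S(j)|\le C^JLe^{L/2}$ for every $j$. Fourier inversion gives $e^L\le\max_j|S(j)|$. Hence $J\ge cL$ and $U\ge JL/2\ge cL^2$.

*Step 3: a union bound.* Fix a profile. On $\mathcal P$, diagonalize the form $\sum_le^{-2\pi_l}|\psi_l|^2$ relative to $\sum_l|\psi_l|^2$. Let $\mu_i\le1$ be the eigenvalues and $\psi^i$ the orthonormal eigenvectors. At most $d|\mathcal I|$ eigenvalues differ from one. Since $\sum_i|\psi_l^i|^2=dP/N$ for every $l$, Jensen's inequality gives
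$$\sum_i\log\mu_i\ge-2\sum_{i,l}|\psi_l^i|^2\pi_l=-2U\,dP/N .$$
The polynomial from Step 1 lies in the ellipsoid where the form is at most $|\mathcal I|+1$. Cut each real coordinate with $\mu_i<1$ into unit intervals. This covers the ellipsoid by at most
$$e^{O(L\log L)}\prod_i\mu_i^{-\nu/2}\le\exp\{O(L\log L)+\nu U\,dP/N\}$$
cells of diameter $O(\sqrt L)$. In each cell fix a non-random $\psi^\circ$ with the given profile, if there is one.

Outside an event of probability $e^{-cL^2}$, we have $\max_{l\in\mathcal I}|a_l|\le L$. The representative of the cell containing $\psi$ then satisfies $|\psi_l^\circ a_l|\le L^2$ on $\mathcal I$.

For a fixed row $v$ and a standard complex Gaussian $g$, the Gaussian density gives $\Pr(|v(g',1)'|\le x)\lesssim x^2/|v|^2$. Multiply these bounds over $l\in\mathcal I$, using only $0<l<N/2$ when $\nu=1$. Each representative passes with probability at most $\exp\{O(L\log L)-\nu U\}$. Since $dP/N\le1-c$ and $U\ge cL^2$, summing over cells and profiles proves (5).

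*Step 4: construction of $h$.* Let $L_k$ be the smallest $L\ge L_0$ for which $\mathcal A_{k,L}$ holds. Set
$$\kappa_k=(1+C_1L_k)^2e^{L_k}+1+|a_k|,\qquad h_k=\sum_l\langle k-l\rangle^{-2}\kappa_l .$$
By (5), $h_k\prec1$. Given $f$ and $k$, let $l$ maximize $\langle l-k\rangle^{-4}|f_l|$. Then $f$ is tempered at $l$. Hence, for some $l'$ with $|l'-l|\le C_1L_l$,
$$|f_k|\le\langle l-k\rangle^{-4}e^{L_l}\|f\|_{l'}\le\langle l-k\rangle^{-2}\kappa_l\,\langle k-l'\rangle^{-2}\|f\|_{l'} .$$
This proves (3).

For (4), Jensen's inequality gives $[h^4]_{k,r'}\lesssim[\kappa^4]_{k,r'}$. It is enough to bound the plain averages of $\kappa^4$ over the windows of radius $s=r,2r,4r,\dots$ around $k$. By (5), all $L_l$ in such a window are at most $\log s$, except with probability $C_As^{-A}$.

The variables $\kappa_l^41\{L_l\le\log s\}$ have bounded moments and depend only on frequencies within $C_1\log s$ of $l$. They therefore split into $O(\log s)$ groups of independent variables. By Rosenthal's inequality, their average exceeds its mean by more than one with probability at most $C_As^{-A}$. Summing over $s$ proves (4). ∎

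The coefficient of $\zeta^j$ in $vR_j$ is $v$. By (3), $|v|\le\operatorname{av}|vR_j(\zeta_l)|\lesssim(\operatorname{av}h^2)^{1/2}\|vR_j\|$. Therefore
$$F_{jj}\ge c\,(\operatorname{av}h^2)^{-1}I_d .\tag{6}$$

Next let $r_0=N/q\le r\le N$ and $\omega=e^{-r/N}\zeta_k$. For $f$ with exponents $0,\dots,q+1$, choose $f^\circ=\alpha_1+\alpha_2\zeta^{q+1}$ to agree with $f$ at $\omega$ and $1/\bar\omega$. Write $\alpha_{k,r}(f)=(\alpha_1,\alpha_2)$ and $\alpha_{k,r}=\alpha_{k,r}(\Phi)$. Since $|\omega|^{q+1}\le1/e$, the pairs $\alpha_{k,r}(f)$ and $(f(\omega),\bar\omega^{q+1}f(1/\bar\omega))$ are bounded linear functions of each other.

**Lemma 2.** *Let $r_0\le r\le N$. Under each $P_\rho$ the following hold.*

*(i) $\alpha_{k,r}(f)\lesssim[|f|]_{k,r}$ for every $f$ with exponents $0,\dots,q+1$.*

*(ii) $\alpha_{k,N}\prec1$, $\ \Phi(\zeta_k)\prec(r/r_0)|\alpha_{k,r}|$, and $\ \sup_{r_0\le r'\le r}r'|\alpha_{k,r'}|\prec r|\alpha_{k,r}|$.*

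*(iii) For some constant $\delta_1>0$,*
$$\sum_{|l-k|\le r}h_l^2|\Phi(\zeta_l)|^4\prec r^{2-\delta_1}|\alpha_{k,r}|^4 .$$

*Proof.* (i) On the circle, $\mathsf P_\omega(\zeta)=(1-|\omega|^2)\zeta/\{(\zeta-\omega)(1-\bar\omega\zeta)\}$. Hence
$$\mathsf P_\omega\,(f-f^\circ)\in V.\tag{7}$$
Dropping subscripts, it follows that $[f]=[f^\circ]$ and $[\zeta^{-q-1}f]=[\zeta^{-q-1}f^\circ]$. This is a $2\times2$ linear system for $(\alpha_1,\alpha_2)$. With $x=|\omega|$, its diagonal entries equal $(1+x^N)/(1-x^N)$, and its off-diagonal entries have modulus $(x^{q+1}+x^{N-q-1})/(1-x^N)$. The difference is at least $(1-x^{q+1})(1-x^{N-q-1})\ge(1-1/e)^2$. This proves (i).

(ii) Let $f$ be a row of $\Phi$, and write $\mathsf e_l=\|f\|_l$ and $\alpha=\alpha_{k,r}(f)$. Since $f\perp V$, (7) gives $[\mathsf e^2]=[fWf^{\circ*}]$. Combining this with (i) and (3),
$$[\mathsf e^2]\lesssim|\alpha|\,[h\mathsf e],\qquad|\alpha|\lesssim[|f|]\lesssim[h^2]^{1/2}[\mathsf e^2]^{1/2}.\tag{8}$$
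In particular, $[\mathsf e^2]\lesssim[h^2]|\alpha|^2$ and $[|f|]\lesssim[h^2]|\alpha|$. We also have
$$f_k\lesssim[|f|]_{k,r_0}.\tag{9}$$
Indeed, if $3(q+1)<N$, the de la Vallée Poussin kernel of order $q+1$ reproduces $f$ on the grid and is dominated by the Poisson weights at scale $r_0$. Otherwise $r_0$ is bounded and (9) is immediate.

The last two claims in (ii) now follow from (i), (9) and $[|f|]_{k,r'}\lesssim(r/r')[|f|]_{k,r}$. The first follows from (8) and $\|f\|^2\lesssim\operatorname{av}h^2$.

(iii) Define the local energy
$$\mathcal E_l(s)=\sum_{l'}\frac{s^2}{s^2+|l'-l|^2}\,\mathsf e_{l'}^2 .$$
It increases in $s$ and is comparable to $s[\mathsf e^2]_{l,s}$.

Suppose $s\ge r_0$ and $[h^4]_{l,s}\le C_0$. Then (8) gives $[\mathsf e^2]_{l,s}^{1/2}\lesssim[h\mathsf e]_{l,s}$. If $\epsilon s\ge1$, Hölder's inequality shows that the frequencies within $\epsilon s$ of $l$ contribute at most $C\epsilon^{1/4}[\mathsf e^2]_{l,s}^{1/2}$ to the right side. For a small constant $\epsilon$, the remaining frequencies must therefore carry a fixed fraction of $\mathcal E_l(s)$. Their weights in $\mathcal E_l(\epsilon s)$ are at most $3/4$ of their weights in $\mathcal E_l(s)$. Thus
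$$\mathcal E_l(\epsilon s)\le(1-c)\,\mathcal E_l(s).\tag{10}$$

Let $\mathcal G$ be the event that $h_l\le r^{\delta_1}$ and $[h^4]_{l,s}\le C_0$ for all $|l-k|\le r$ and all $s\ge\sqrt r$. By Lemma 1, $\Pr(\mathcal G^c)\le C_Ar^{-A}$. Work on $\mathcal G$ and take $|l-k|\le r$, so that $\mathcal E_l(r)$ is comparable to $\mathcal E_k(r)$.

If $r_0\le\sqrt r$, then (3) and repeated use of (10) give
$$|f_l|^2\le h_l^2\,\mathcal E_l(\sqrt r)\lesssim r^{2\delta_1-\delta_0}\mathcal E_k(r),$$
where $\delta_0\in(0,1/2]$ does not depend on $\delta_1$. If $r_0>\sqrt r$, then (8) and (9) give $|f_l|^2\lesssim\mathcal E_l(r_0)/r_0$, which implies the same bound.

By (3), $\sum_{|l-k|\le r}|f_l|^2\lesssim r^{2\delta_1}\mathcal E_k(r)$. By (8), $\mathcal E_k(r)\lesssim r|\alpha|^2$. Altogether,
$$\sum_{|l-k|\le r}h_l^2|f_l|^4\lesssim r^{2+6\delta_1-\delta_0}|\alpha|^4\quad\text{on }\mathcal G .$$
Take $\delta_1=\delta_0/7$. On $\mathcal G^c$, the same steps without (10) bound the sum by $Cr^2[h^2]_{k,r}^2\max_{|l-k|\le r}h_l^6\,|\alpha|^4$. This suffices because $1_{\mathcal G^c}\prec r^{-A}$. ∎

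**Lemma 3.** *Uniformly in $\rho$, under $P_\rho$,*
$$R_j(\zeta_k)\prec1\ \ (-H\le j\le0),\qquad R_j(\zeta_k)\prec\log N\ \ (j\in\mathcal J),\qquad\mathcal K_{lk}\prec\langle l-k\rangle^{-1}.$$

*Proof.* Let $\Phi^0$ stack $I_d$ and $\zeta^{q+1}I_d$. Steps 1 and 2 prove $\Phi(\zeta_k)\prec1$ for any $\rho$ satisfying
$$\max_l|\mathbb E_\rho\Phi(\zeta_l)-\Phi^0(\zeta_l)|\le1.\tag{11}$$
Step 3 shows that every $\rho$ satisfies (11).

*Step 1: a gradient bound.* Fix $k$ and consider only the dyadic scales $r=2^{-i}N\ge r_0$. Let $Y_r=\max_{r'\ge r}|\alpha_{k,r'}|$. The first rule in (2) holds at any evaluation point. Apply it at $\omega$ and $1/\bar\omega$, and bound the kernel by (1) and (6). This gives
$$|\nabla\alpha_{k,r}|^2\prec|\alpha_{k,r}|^2\sum_l\frac{h_l^2|\Phi(\zeta_l)|^4}{(r+|l-k|)^2}\prec r^{-\delta_1}Y_r^6 ,$$
where the second step sums Lemma 2(iii) over dyadic windows. Summing the resulting bounds over $r'\ge r$,
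$$|\nabla\alpha_{k,r}|+|\nabla Y_r|\prec r^{-\delta_1/2}Y_r^3.\tag{12}$$

*Step 2: induction over scales.* By (11) and Lemma 2(i), $|\mathbb E\alpha_{k,r}|\le C_2$ for a constant $C_2$. Put $C_3=2C_2+2$, and call $r$ *regular* if $\Pr(Y_r\ge C_3)\le1/2$.

For regular $r$, truncate $Y_r$ to the interval $[C_3,2C_3]$. The truncated variable has mean at most $3C_3/2$, and by (12) its gradient is $\prec r^{-\delta_1/2}$. Hence (G1) gives
$$\Pr(Y_r\ge2C_3)\le C_Ar^{-A}.\tag{13}$$

Suppose all scales above $r$ are regular, which holds vacuously for $r=N$. Apply Lemma 2(ii) at the first scale above $r$ where $Y<2C_3$, or at $N$ if there is none. This bounds $Y_r$ by a term $\prec1$ plus a sum over $r'>r$ of terms $\prec(r'/r)1\{Y_{r'}\ge2C_3\}$. By (13), $Y_r\prec1$, with constants that do not depend on $r$. Then (12) and (G1) give
$$\mathbb EY_r\le C_2+\sum_{r'\ge r}\mathbb E|\alpha_{k,r'}-\mathbb E\alpha_{k,r'}|\le C_2+Cr^{-\delta_1/2}.$$
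By Markov's inequality, $r$ is regular provided it exceeds a constant $r_1$.

By induction, $Y_r\prec1$ at the smallest dyadic $r\ge\max(r_0,r_1)$. At that scale $r/r_0$ is bounded, so Lemma 2(ii) gives $\Phi(\zeta_k)\prec1$. Now (1) and (6) give $\mathcal K_{lk}\prec\langle l-k\rangle^{-1}$ for $l\ne k$, and (3) gives $\mathcal K_{kk}\lesssim h_k^2$.

*Step 3: verification of (11).* Under $P_0$, the shift $a_l\mapsto a_{l+1}$ preserves the law. It maps $R_j(\zeta)$ to $\zeta_1^{-j}R_j(\zeta_1\zeta)$. Hence $\mathbb E_0R_j=\zeta^jI_d$, and the left side of (11) vanishes at $\rho=0$.

Wherever (11) holds, Step 2 and (2) give
$$\partial_l\partial_{-l}\Phi(\zeta_k)\prec\langle2l\rangle^{-1}\bigl(\langle k-l\rangle^{-1}+\langle k+l\rangle^{-1}\bigr).$$
Since $\langle2l\rangle\ge\log^2N$ outside $\mathcal X$, (G2) gives $\frac d{d\rho}\mathbb E_\rho\Phi(\zeta_k)=O(1/\log N)$. By continuity in $\rho$, the left side of (11) cannot reach one on $[0,1]$.

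*Step 4: the other residuals.* Everything above also holds with $q$ replaced by $q+s$, for $s\le H$. Let $\sum_iA_i\zeta^i$ be the corresponding version of $R_0$. Its product with $\zeta^{-s}$ is orthogonal to $V$, so
$$\zeta^{-s}\sum_iA_i\zeta^i=R_{-s}+\sum_{i=1}^sA_iR_{i-s}.$$
Since $A_i\prec1$, induction on $s$ gives $R_{-s}(\zeta_k)\prec1$. For any $j\in\mathcal J$, we have $R_j(\zeta_k)=\zeta_k^jI_d-\sum_l\zeta_l^jW_l\mathcal K_{lk}\prec\log N$. ∎

Let $\bar F=\mathbb E_0F$. The shift in Step 3 multiplies $F_{jj'}$ by $\zeta_1^{j'-j}$, so $\bar F$ is block diagonal. By (6), $cI\le\bar F\le CI$. By unitary invariance of the $g_l$, the leading $n\times n$ block of $\bar F_{00}$ equals $\bar\sigma^2I_n$ for a scalar $\bar\sigma^2$. Define
$$\sigma_T^2=\bar\sigma^2N/T .$$
Let $\phi$ collect the entries $[F_{-s,0}]_{ab}$ with $a,b\le n$ and either $1\le s\le H$, or $s=0$ and $a>b$.

Let $\mathsf D_{it}$ be the derivative in the direction that adds $\zeta_l^{t-T}$ to coordinate $i$ of every $g_l$. For the actual data, $\partial/\partial\varepsilon_{it}=N^{-1/2}\mathsf D_{it}$. Let $\mathcal L$ be the list of all entries of $F-\bar F$ and of $\mathsf D_{it}^s\phi$, for $s=1,2,3$ and all $(i,t)$.

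**Lemma 4.** *Under the Gaussian law the following hold.*

*(i) $R_j(\zeta_k)\prec N^\delta$, $\ \mathcal K_{lk}\prec N^\delta\langle l-k\rangle^{-1}$, and $X\prec N^{\delta-1/2}$ for $X\in\mathcal L$.*

*(ii) There are bounded matrices $\Omega_T$, depending only on $(n,p,T,H)$, such that $\sqrt T\phi/\bar\sigma^2\Rightarrow N(0,\Omega)$ along any subsequence on which $\Omega_T\to\Omega$.*

*(iii) If $p/T\to0$, then $\bar\sigma^2\to1$ and $\Omega_T\to I$.*

*Proof. Step 1: every $X\in\mathcal L$ has mean zero under $P_0$.* This is clear for $F-\bar F$. For the derivatives, add $x\zeta_l^{t-T}$ to coordinate $i$ of every $g_l$, with $x$ real. It suffices to show that each entry $[F_{-s,0}]_{ab}$ of $\phi$ still has mean zero.

If $a\ne b$, one of them differs from $i$. Flipping the sign of that coordinate preserves the law and flips the sign of the entry. If $a=b$, then $s\ne0$. Shift $l$ by one and multiply coordinate $i$ by $\zeta_1^{T-t}$. This preserves the law and multiplies the entry by $\zeta_1^s\ne1$.

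*Step 2: bounds under $P_1$.* By (2), each $X\in\mathcal L$ is a constant plus a bounded number of entries of *chains*
$$\frac1N\sum_{l_1,\dots,l_s}R_j(\zeta_{l_1})U^1_{l_1}\mathcal K_{l_1l_2}U^2_{l_2}\cdots\mathcal K_{l_{s-1}l_s}U^s_{l_s}R_{j'}(\zeta_{l_s})^*,\qquad s\le3 .$$
Each $U_l^i$ is at most quadratic in $a_l$ and its conjugate, with bounded coefficients. Applying $\partial_l$ gives a sum of chains in which one index, possibly a new one, is fixed at $l$. Lemma 3 and the inequality $\sum_{l'}\langle l-l'\rangle^{-1}\langle l'-k\rangle^{-1}\lesssim\langle l-k\rangle^{-1}\log N$ give
$$\partial_lX\prec\frac{\log^CN}{N},\qquad\partial_l\partial_kX\prec\frac{\log^CN}{N\langle l-k\rangle}.\tag{14}$$
By Step 1 and (G2), $\mathbb E_1X\lesssim N^{-1}\log^CN$. By (G1), $X\prec N^{\delta-1/2}$ under $P_1$.

Taking row sums in (14) gives $\|\nabla^2X\|_{\rm op}\prec N^{\delta-1}$. For the entries of $\phi$, the last rule in (2) and the first bound of Lemma 3 give $|\nabla X|\prec N^{-1/2}$, without a logarithm.

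Define $\Omega_T$ as the covariance of $\sqrt T\operatorname{Re}\phi/\bar\sigma^2$ under $P_1$. It is bounded by (G1). Suppose $\Omega_T\to\Omega$, and consider a linear combination of this vector. If its limiting variance is positive, the bound in (G3) is $O(N^{\delta-1/2})$. Otherwise it tends to zero in $L^2$. So the limit in (ii) holds for $\operatorname{Re}\phi$ under $P_1$.

*Step 3: passage to the Gaussian law.* Couple the two laws so that they differ only on $\mathcal X$, and mark Gaussian quantities by tildes. The Gaussian Gram matrix of the monomials spanning $V$ is real. By (3), its smallest eigenvalue is at least $c/\max_l\tilde h_l^2$. Hence $\tilde{\mathcal K}_{lk}\prec N^\delta$.

Since $\mathcal X$ has $O(\log^2N)$ elements, the first identity in (2) gives $\tilde R_j(\zeta_k)\prec N^\delta$. Then (1) and (6) give $\tilde{\mathcal K}_{lk}\prec N^\delta\langle l-k\rangle^{-1}$.

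Replace the factors of a chain by their Gaussian versions one at a time. By (2), each difference is a sum of chains with one index fixed in $\mathcal X$. Therefore $\tilde X-X\prec N^{\delta-1}$ for all $X\in\mathcal L$. As $\tilde\phi$ is real, this proves (i) and (ii).

*Step 4: the case $p/T\to0$.* Work under $P_\rho$. For $-H\le j\le0$, let $\Pi=\zeta^jI_d-R_j$, whose rows lie in $V$. For $1\le i\le q$, we have $(\zeta^jI_d,\zeta^iI_d)\prec N^{-1/2}$. The Cauchy–Schwarz inequality and Lemma 3 give
$$(\Pi,\Pi)=(\zeta^jI_d,\Pi)\prec(q/N)^{1/2}.$$
Hence $\bar\sigma^2\to1$. By (3), $\mathbb E\operatorname{av}|\Pi(\zeta_l)|\to0$. Since $\Pi(\zeta_l)\prec1$, the same holds for every power of $|\Pi(\zeta_l)|$.

By (2) and (G1), the entries of $F_{-s,0}-(\zeta^{-s}I_d,I_d)$ then have variance $o(1/N)$. Under $P_1$, the entries of $(\zeta^{-s}I_d,I_d)$ that correspond to $\phi$ differ by $O(N^{-1}\log^2N)$ in $L^2$ from circular sample covariances of real Gaussian white noise. Those have covariance matrix $I/N$. Since $N/T\to1$, it follows that $\Omega_T\to I$. ∎

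**Lemma 5.** *Under Assumption 1(ii), the conclusion of Lemma 4(ii) remains true. Moreover, with probability tending to one and uniformly in all indices,*
$$R_j(\zeta_k)\lesssim N^\delta,\qquad\mathcal K_{lk}\lesssim N^\delta\langle l-k\rangle^{-1},\qquad F_{jj'}-\bar F_{jj'}\lesssim N^{-2/5}.\tag{15}$$

*Proof.* Fix a small $\delta$. Let $Q$ range over the real and imaginary parts of the entries of
$$N^{-\delta}a_l,\qquad N^{-\delta}R_j(\zeta_k),\qquad N^{-\delta}\langle l-k\rangle\mathcal K_{lk},\qquad N^{2/5}X\quad(X\in\mathcal L).$$
There are $O(N^2)$ such functions of the shocks. With $\ell=\log^2N$, define
$$\Theta=\ell^{-1}\log\sum_Q(e^{\ell Q}+e^{-\ell Q}).$$
Then $\max|Q|\le\Theta\le\max|Q|+o(1)$. By Lemma 4(i), $\Theta\to0$ in probability under Gaussian shocks.

Let $\chi$ be a smooth function equal to one on $(-\infty,1/2]$, decreasing to zero at $1$, and zero afterwards. Let $\varphi$ be bounded with three bounded derivatives, and put
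$$\Xi=\chi(\Theta)\,\varphi(\sqrt N\phi).$$
It suffices to show that $\mathbb E\Xi$ changes by $o(1)$ when Gaussian shocks are replaced by the true ones. Taking $\varphi=1$ then gives (15), and general $\varphi$ gives the limit law.

Write $\partial=\partial/\partial\varepsilon_{it}$. Where $\max|Q|\le2$, the rules (2) show that up to three applications of $\mathsf D_{it}$ to $a_l$, $R_j(\zeta_k)$, $\langle l-k\rangle\mathcal K_{lk}$ or a chain give $O(N^{C\delta})$. Here $C$ does not depend on $\delta$. As in (14), the derivative $\partial_l$ of a chain is $O(N^{C\delta-1})$. By Parseval's identity, the gradient of a chain in the shocks is $O(N^{C\delta-1/2})$. Hence every $Q$ satisfies
$$|\nabla Q|\lesssim N^{C\delta},\qquad\partial^sQ\lesssim N^{C\delta+2/5-s/2}\quad(s=1,2,3).\tag{16}$$
The entries of $\sqrt N\phi$ also satisfy (16), because $\mathsf D_{it}^s\phi$ belongs to $\mathcal L$. Below, $Q_1,Q_2,Q_3$ denote arguments of $\Xi$ of either kind.

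Fix a shock vector $\varepsilon$ with all coordinates at most $N^\delta$ in absolute value. For each $(i,t)$, consider the segment on which that coordinate ranges over $[-N^\delta,N^\delta]$ and the others stay fixed. Discard the segments on which $\Xi$ vanishes identically.

Each remaining segment contains a point with $\max|Q|<1$. By (16) and continuity, every $Q$ varies by $O(N^{C\delta-1/10})$ along it, so (16) holds on the whole segment. Also $\partial Q$ stays within $O(N^{C\delta-3/5})$ of its value at $\varepsilon$. Taking suprema over the remaining segments gives $\sum_{i,t}\sup|\partial Q|^2\lesssim N^{C\delta}$, and therefore
$$\sum_{i,t}\sup\bigl(|\partial Q_1\,\partial Q_2\,\partial Q_3|+|\partial^2Q_1\,\partial Q_2|+|\partial^3Q_1|\bigr)\lesssim N^{C\delta-1/10}.$$

The first three partial derivatives of $\Xi$ in its arguments are bounded by arrays built from products of the weights $e^{\pm\ell Q-\ell\Theta}$. These arrays sum to $O(\ell^2)$. They change by at most a constant factor when every $Q$ moves by at most $1/\ell$, so they may be evaluated at $\varepsilon$ for all segments at once. The chain rule gives
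$$\sum_{i,t}\sup|\partial^3\Xi|\lesssim N^{C\delta-1/10}.\tag{17}$$

Now let each coordinate independently be the true shock with probability $x$ and Gaussian otherwise. The derivative of $\mathbb E\Xi$ in $x$ is the sum over $(i,t)$ of the expected effect of switching that coordinate. Expand $\Xi$ to second order around zero in that coordinate. The first two moments agree, so only the remainders contribute.

The event that some shock exceeds $N^\delta$ is negligible, since all moments are bounded and the derivatives of $\Xi$ are bounded by a power of $N$. By (17), the derivative in $x$ is $O(N^{C\delta-1/10})=o(1)$, uniformly on $[0,1]$. ∎

### A.2 Proofs for results stated in the main text

*Proof of Theorem 1.* Work on the event (15). The inverse Gram matrix of the monomials spanning $V$ has the same operator norm as $(\mathcal K_{lk})$, which is $O(N^\delta\log N)$. Also $F\ge cI$. Every polynomial with exponents $-H,\dots,q+3m$ is an element of $V$ plus a combination of the $R_j$. Hence the Gram matrix of all these monomials has smallest eigenvalue at least $N^{-C\delta}$. In particular, removing the ridge changes every residual Gram matrix below by $O(N^{-9})$.

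*Changing the far lags.* Let $\mathcal U$ be any space that contains $V$ and consists of polynomials with exponents $1,\dots,q+3m$. The part of $\mathcal U$ orthogonal to $V$ lies in the span of the $R_j$ with $j>q$. By (15), the projection of $R_{-s}$ on that span has squared norm $O(mN^{-4/5})$. Thus the residuals of $\zeta^{-s}I_d$ and $\zeta^{-s'}I_d$ on $\mathcal U$ have inner product
$$F_{-s,-s'}+O(N^{-3/4}).\tag{18}$$

*Reduction to the shocks.* Write $\Psi(\zeta)^{-1}=\sum_iA_i\zeta^i$. The controls span the same space as the constant and the variables
$$\sum_{i=0}^{p-j}A_i(z_{t-j-i}-\mu)=\varepsilon_{t-j}+\sum_{i>p}C_{ji}\varepsilon_{t-i},\qquad j=1,\dots,p,$$
where $C_{ji}\lesssim e^{-c(i-j)}$. Delete the terms with $i-j>m$. This changes the design by $O_p(T^{-A})$ for every $A$. The change has a negligible effect on $M$, because the coefficient matrix on the right contains an identity block and so the eigenvalue bound above applies.

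After the deletion, the variables with $j\le q$ are exactly $\varepsilon_{t-j}$, and no variable uses a lag beyond $p+m$. Together with the $q+3m$ dummies, they span a space $\mathcal U$ as above. Regression on the circle with these dummies equals regression on $t=1,\dots,T$, and setting $a_0=0$ accounts for the intercept. By (18),
$$\hat G_{ss'}=\frac NT\,[F_{-s,-s'}]_{n\times n}+O_p(T^{-3/4}).\tag{19}$$
The predictable part $\mathbb E_{t-1}Z_t$ lies in the span of the controls up to an error of order $e^{-cp}$. Let $\bar\Psi$ be the block lower triangular Toeplitz matrix built from $\Psi_0,\dots,\Psi_H$. Then
$$Z'MZ/T=\bar\Psi\hat G\bar\Psi'+o_p(1/T).\tag{20}$$

*Parts (i) and (ii).* Take $\mathcal U$ with exponents $1,\dots,q+1$, and let $s,s'\ge1$. By (18), the residuals of $\zeta^{1-s}I_d$ and $\zeta^{1-s'}I_d$ on $\mathcal U$ have inner product $F_{1-s,1-s'}+O(N^{-3/4})$. Since multiplication by $\zeta^{-1}$ is an isometry, the same inner product equals
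$$F_{-s,-s'}-F_{-s,0}F_{00}^{-1}F_{0,-s'}=F_{-s,-s'}+O(N^{-4/5}).$$
With (19), this proves (ii). Part (i) then follows from (15).

*Part (iii).* By (19) and Lemma 5, $\sqrt T\hat\gamma\Rightarrow N(0,\Omega)$ along any subsequence on which $\Omega_T\to\Omega$. It remains to show that $\Omega\ge cI$.

Take Gaussian shocks, $\mu=0$ and $\Psi(\zeta)=I+T^{-1/2}\sum_{j=0}^H\Delta_j\zeta^j$, with $\Delta_0$ strictly lower triangular. Collect the free entries in a vector $\Delta$, ordered like $\hat\gamma$. The proofs of (19) and (20) used only bounds on the decay of the coefficients, so they apply to this sequence.

Form $\sqrt T\hat\gamma$ from $Z'MZ/T$ in place of $\hat G$. This is a function of the data, and by (20) it converges to $N(\Delta,\Omega)$. The data are Gaussian of dimension $O(T)$, with covariance $I+O(|\Delta|T^{-1/2})$ in operator norm. Their Kullback–Leibler divergence from the case $\Delta=0$ is therefore at most $C|\Delta|^2$.

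Divergence does not increase under measurable maps, and it is lower semicontinuous under weak convergence. So the divergence between $N(\Delta,\Omega)$ and $N(0,\Omega)$ is at most $C|\Delta|^2$ for every $\Delta$. This forces $\Omega\ge I/(2C)$. ∎

*Proof of Theorem 2.* By (20),
$$\hat\beta-\beta=(B\hat GB')^{-1}B\hat Gb+o_p(1/T).$$
By Assumption 1(iii), $B\hat Gb$ involves no diagonal entry of $\hat G$. Theorem 1 therefore gives $\sqrt T(\hat\beta-\beta)=\Lambda\sqrt T\hat\gamma+o_p(1)$.

For the rank, let $v\ne0$ be in the range of $B'$, and split $v$ and $b$ into blocks by date. Let $s$ be the first date with $v_s\ne0$ and $s'$ the last date with $b_{s'}\ne0$. Only this pair of dates contributes at lag $s'-s$ to $v'\Gamma(\gamma)b$. Its coefficient matrix $b_{s'}v_s'$ is nonzero, and it is strictly lower triangular if $s=s'$. Hence $\gamma\mapsto v'\Gamma(\gamma)b$ is not zero, and $\Lambda$ has full row rank. Theorem 1(iii) completes the proof. ∎

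*Proof of Theorem 3.* By (20) and Theorem 1, the residual sum of squares divided by $T$ is $\sigma_T^2|b|^2+o_p(1)$. This proves the first claim.

For the second, work under $P_0$ and put $\theta=q/N$, which we may take below $1/6$. Let $U_l=W_l-I_d$ and $E_{jj'}=\operatorname{av}\zeta_l^{j-j'}U_l$. Let $E=(E_{jj'})_{1\le j,j'\le q}$, and let $u$ be the first row of $(E_{01},\dots,E_{0q})$. With $v=uE(I+E)^{-1}$,
$$[F_{00}]_{11}=1+[E_{00}]_{11}-uu^*+uEu^*-uE^2u^*+vE^2u^*.\tag{21}$$

The ridge is negligible in the following moments. The quantity $\mathbb E\,uE^{s-2}u^*$ is a sum over paths $0,j_1,\dots,j_{s-1},0$ with $1\le j_i\le q$. Expand it in cumulants, using that the $U_l$ are i.i.d. and centered. A partition of the $s$ steps into $J$ blocks contributes only if each block has at least two steps and zero net displacement. It then has weight $O(N^{J-s})$ and admits $O(q^{s-J})$ paths. In particular,
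$$\mathbb E|uE|^2\lesssim\theta^2,\qquad\mathbb E|uE^2|^2\lesssim\theta^3 .$$

Direct calculation gives $\mathbb E[U_l]_{ab}[U_l]_{a'b'}=1\{a=b',\,b=a'\}$, except that $[U_l]_{dd}=0$. It also gives
$$\mathbb E[U_l^3]_{11}=\mathbb E|[a_l]_1|^2(|a_l|^4-3|a_l|^2+3)-1=d^2 .$$
Hence $\mathbb Euu^*=d\theta$ and $\mathbb EuEu^*=d^2\theta^2$. For $s=4$ there are three pairings:

- The pairing $(12)(34)$ requires $j_2=0$ and is impossible.
- The pairing $(14)(23)$ admits $q^2$ paths, with weight $(d^2-1)/N^2$.
- The pairing $(13)(24)$ requires $j_2=j_1+j_3$. It admits $q(q-1)/2$ paths, with weight $1/N^2$.

Thus $\mathbb EuE^2u^*=(d^2-\tfrac12)\theta^2+O(\theta^3)+o(1)$.

To bound the last term of (21), view $u$ and $v$ as elements of $V$. Rosenthal's inequality gives $u(\zeta_l)\prec1$. The polynomial $v-u$ is the first row of $R_0-I_d$, so $v(\zeta_l)\prec1$ by Lemma 3. Also $\|v\|^2=uEv^*\le|uE|\,|v|$.

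Write $|v|^2=\operatorname{av}|v(\zeta_l)|^2$ and apply (3) where $h_l\le\theta^{-1/8}$. Since $h_l\prec1$, the other frequencies contribute $O(\theta^2)$ in expectation. Therefore
$$\mathbb E|v|^2\lesssim\theta^{-1/4}\,\theta\,(\mathbb E|v|^2)^{1/2}+\theta^2,$$
which gives $\mathbb E|v|^2\lesssim\theta^{3/2}$. By the Cauchy–Schwarz inequality, the last term of (21) has mean $O(\theta^{9/4})$. Collecting terms,
$$\bar\sigma^2=1-d\theta+\theta^2/2+O(\theta^{9/4})+o(1).$$
Finally, $\lambda_T=\bar\sigma^2/(1-d\theta)+o(1)$ and $\theta\to\tau/(1+\tau)$. The constants are uniform in small $\tau$, so the claim follows for a small enough $\tau_0<1/6$. ∎

*Proof of Theorem 4.* The series $y_t$ is standard Gaussian white noise. We can write $x_t=\beta y_t+(1-\beta^2)^{1/2}v_t$, where $v_t$ is standard Gaussian white noise independent of the entire $y$ series.

Let $M$ project off the constant and the lags of $y$. Theorem 1 with $n=1$ gives $y'My/T=\sigma_T^2+o_p(1)$. Conditioning on $y$ gives $v'My/T=o_p(1)$ and $v'Mv/T=1-\tau+o_p(1)$. Hence
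$$\tilde\beta=\frac{x'My}{x'Mx}=\frac{\beta\lambda_T}{\beta^2\lambda_T+1-\beta^2}+o_p(1).$$
This is the stated formula, and $\liminf\lambda_T>1$ by Theorem 3.

Let $Y$ be the $T\times p$ matrix of lags and $Y^+=(Y'Y)^{-1}Y'$. The eigenvalue bound in the proof of Theorem 1 gives $\|Y^+\|_{\rm op}=O_p(T^{\delta-1/2})$. We have $DY=YS+\Delta$, where $S$ is a nilpotent shift, $\Delta$ has rank at most two, and $|\Delta|=O_p(\sqrt T)$. Thus
$$\operatorname{tr}(DYY^+)=\operatorname{tr}(Y^+\Delta)=O_p(T^\delta).$$
The two remaining regressors change this trace by at most two, and $\operatorname{tr}D=0$. This proves the second claim.

The last claim is Theorem 2 with $z_t=(x_t,y_t)'$ and $H=0$. ∎

*Proof of Theorem 5.* Lemma 4(iii) and Theorem 2 give the first statement. Suppose $b$ is supported on a single date. For $v$ in the range of $B'$, distinct products of an entry of $v$ and an entry of $b$ multiply distinct coordinates of $\gamma$ in $v'\Gamma(\gamma)b$. Hence $\Lambda\Lambda'=|b|^2(BB')^{-1}$. By (20) and Theorems 1 and 3, this is the probability limit of $\hat\sigma^2(x'Mx/T)^{-1}$. ∎

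*Proof of Theorem 6.* Choose an orthogonal $Q_0$ such that $\Psi_0Q_0$ is lower triangular with positive diagonal, and put $Q=I_{H+1}\otimes Q_0$. The Cholesky factor of $\bar\Psi\bar\Psi'$ is $\bar\Psi Q$. By (20) and Theorem 1,
$$\hat C=\sigma_T\bar\Psi Q+O_p(T^{-2/5}),\qquad E^\circ:=G^\circ/\sigma_T^2-I=O_p(T^{-2/5}).$$
The map $S\mapsto\beta(S)$ is smooth and invariant to scale. A Taylor expansion around $\hat C\hat C'$ therefore gives
$$\beta^\circ-\hat\beta=(BB')^{-1}B\,QE^\circ Q'\,b+O_p(T^{-4/5}).$$
Rotating the simulated series preserves both their law and the span of their lags. So $QE^\circ Q'$ has the law of $E^\circ$, and it is independent of the data.

Consider a subsequence on which $\Omega_T\to\Omega$. By Theorem 1, the conditional law of $\sqrt T(\beta^\circ-\hat\beta)$ converges in probability to $N(0,\Lambda\Omega\Lambda')$. By Theorem 2, this is also the limit law of $\sqrt T(\hat\beta-\beta)$, and it is nondegenerate. The scaled quantiles therefore converge, and the coverage tends to $1-a$. Every subsequence has such a further subsequence, which completes the proof. ∎
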